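# Verifying Bayes-Nash Equilibria in Combinatorial Auctions: Optimal Best Response Rates and Correlated Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pointwise best responses are needed to determine the $\varepsilon$ of a candidate $\varepsilon$-Bayes-Nash equilibrium up to a small additive tolerance $\eta$, given the candidate's own expected utilities. Valuations lie in $[0,1]^d$. The verification theorem of Bosshard, Bünz, Lubin and Seuken assumes linear utilities and independent valuations, and it uses one best response at every vertex of a partition on which the strategy is piecewise constant. Under the same assumptions on the bidders, we show that $(30/\eta)^{d/2}$ best responses per bidder suffice, for every mechanism and however fine the partition is. In the worst case, $\frac13(342\eta)^{-d/2}$ are necessary. The rate $\eta^{-d/2}$ persists, again for every mechanism, under correlated priors with a positive $C^2$ density on a compact box. If payments are bounded, it also extends to smooth nonlinear utilities, and Hölder regularity of order $\alpha\le2$ gives the tight rate $\eta^{-d/\alpha}$. Finally, with linear utilities, bounded payments and piecewise constant strategies, finitely many best responses suffice under every prior.

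## 1. Introduction

In a combinatorial auction (CA), bidders compete for bundles of indivisible goods. Common payment rules, such as first-price and core-selecting rules (Day & Milgrom, 2008), reward strategic bidding, so predictions of revenue or efficiency rest on an equilibrium analysis. Outside a few small domains, equilibrium strategies have to be computed numerically. Such strategies are useful only if we can tell how close to equilibrium they are.

### 1.1 Verifying Equilibria in CAs

A strategy profile is an $\varepsilon$-Bayes-Nash equilibrium ($\varepsilon$-BNE) if no bidder, at any valuation, can gain more than $\varepsilon$ in expectation by changing his bid. Checking a single valuation requires a *pointwise best response*, which is a global optimization over all bids. Since there is a continuum of valuations, two questions arise. When do finitely many pointwise best responses determine $\varepsilon$ up to a tolerance $\eta$? And how many are needed?

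### 1.2 Prior Work on Verification

Bosshard, Bünz, Lubin and Seuken (2020, Theorem 2) gave a bound on $\varepsilon$ that is valid for every mechanism. It requires linear utilities, bounded and independent valuations, and piecewise constant strategies. It computes a best response at each vertex of each cell. Their algorithm rounds the candidate to a regular grid, which in the worst case needs on the order of $\eta^{-d}$ vertices to keep the rounding loss below $\eta$. They left correlation and nonlinear utilities open, and expected that any bound for correlated valuations would have to restrict the mechanism. Thoma, Bosshard and Seuken (2025) carried the vertex method over to sequential auctions with independent types.

A second line of work uses samples. Balcan, Sandholm and Vitercik (2019) estimate the incentive to deviate from truthful bidding. Pieroth and Sandholm (2024) treat bi-Lipschitz strategies in several standard formats. For interdependent priors they obtain an *ex ante* guarantee, which averages over the bidder's valuation, with an error governed by total variation distances between beliefs. These two papers also control the errors of integration and of the search over bids. Like Bosshard et al., we take the pointwise best response as a primitive, and we bound the loss at *every* valuation.

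Our geometric tool comes from polytope approximation. The exponent $d/2$ goes back to Dudley (1974) and Bronshtein and Ivanov (1975), and Naszódi, Nazarov and Ryabogin (2020) obtained it with a constant that is only exponential in the dimension. Subsets that approximately preserve all linear maxima are known as kernels (Agarwal, Har-Peled, & Varadarajan, 2004). Lemma 1 below is a version of these results with explicit constants. Its proof combines greedy refinement in the style of Kamenev (1992) with the packing argument of Bronshtein and Ivanov, in the parametrization of Minty (1962). Our contribution is the reduction of equilibrium verification to this problem, its extension beyond independence and linearity, and the matching lower bounds.

### 1.3 Overview of our Contribution

Our starting point is that the valuations worth checking can be found from the candidate's own utility, before any best response is computed (Section 3). The table lists the resulting numbers of best responses per bidder. Valuations lie in $[0,1]^d$, $\eta$ is small, and the candidate's expected utility is bounded. Utilities are linear except in the third row.

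| Setting | Restriction on the mechanism | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Independent valuations | none | $(30/\eta)^{d/2}$ | $\frac13(342\eta)^{-d/2}$ |
| Positive $C^2$ joint density on a compact box | none | $O(\eta^{-d/2})$ | $\Omega(\eta^{-d/2})$ |
| Beliefs and utilities Hölder of order $\alpha\le2$ | bounded utilities | $O(\eta^{-d/\alpha})$ | $\Omega(\eta^{-d/\alpha})$ |
| Any prior; the other bidders use $k$ bid profiles | bounded payments | $O(\eta^{-(d+k-1)/2})$ | not determined |

The first row (Section 4) halves the exponent of the grid method in its own setting. The other rows (Section 5) address both questions left open by Bosshard et al. We also give a bound, valid for every mechanism, in the correlated LLG domain, where they could only estimate $\varepsilon$. The lower bounds in the table hold for adaptive, randomized algorithms (Section 6).

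## 2. Preliminaries

### 2.1 Formal Model

A mechanism maps each bid profile to a feasible allocation and nonnegative payments. We fix a candidate profile of pure strategies and a bidder $i$, whose index we mostly suppress. He is interested in $d$ bundles and has value zero for all others. His valuation is a point $v\in\mathbb V\subseteq\mathbb R^d_{\ge0}$, his bid is a point $b\in\mathbb R^r_{\ge0}$, and his candidate strategy is $s$.

For each $v$, let $\mu_v$ be the conditional distribution of the other bidders' valuations $t$, and let $\nu_v$ be the induced distribution of their bids. An outcome $o=(K,p)$ consists of the bundle that the bidder wins and his payment, and it gives him utility $u(v,t,o)$. We write $\bar u(v,b)$ for his expected utility from bidding $b$, and set

$$
g(v)=\bar u(v,s(v)),\qquad \bar u^{BR}(v)=\sup_b\bar u(v,b),\qquad \ell(v)=\bar u^{BR}(v)-g(v).
$$

These are the *candidate utility*, the *best response utility* and the *utility loss*. With $\varepsilon_i=\sup_{v\in\mathbb V}\ell(v)$, the smallest $\varepsilon$ for which the candidate is an $\varepsilon$-BNE is $\max_i\varepsilon_i$.

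We assume that mechanisms, strategies and utilities are measurable, that expected utilities exist in $[-\infty,\infty)$, and that $g$ is bounded (except in Remark 1). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm of a signed measure.

**Definition 1 (Verification Set).** A finite set $W\subseteq\mathbb V$ is an *$\eta$-verification set* if $\varepsilon_i\le\max_{w\in W}\ell(w)+\eta$.

Since $\max_W\ell\le\varepsilon_i$, the best responses at $W$ give an upper bound on $\varepsilon_i$ that is too large by at most $\eta$.

### 2.2 The Vertex Bound

The theorem of Bosshard et al. (2020) imposes the following on every bidder.

**Assumption 1 (Linear Utilities).** $u(v,t,(K,p))=v(K)-p$.

**Assumption 2 (Bounded Value Space).** $\mathbb V\subseteq[0,H]^d$.

**Assumption 3 (Independence).** $\mu_v$ does not depend on $v$.

Let $\Delta=\{y\in\mathbb R^d_{\ge0}:\sum_jy_j\le1\}$. Assumptions 1 and 3 give

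$$
\bar u(v,b)=\langle x(b),v\rangle-\pi(b), \tag{1}
$$

where $x(b)\in\Delta$ lists the probabilities of winning the $d$ bundles and $\pi(b)$ is the expected payment. This formula defines $\bar u$ and $\bar u^{BR}$ on all of $[0,H]^d$.

A strategy is *piecewise constant* if it makes a single bid $b_C$ on each of finitely many boxes (cells) $C\subseteq[0,H]^d$ that partition the value space. For such a strategy, put

$$
T_s=\{(w,\bar u(w,b_C)) : C\text{ a cell},\ w\text{ a vertex of }C\}.
$$

Their theorem states that

$$
\varepsilon_i\le\varepsilon_i^{\rm vert}:=\max_{(w,c)\in T_s}\big(\bar u^{BR}(w)-c\big). \tag{2}
$$

Rounding a strategy down to a grid of mesh $h$ can itself create a loss of almost $h$. This happens, for example, at a posted price just above a grid point. A regular grid may therefore need on the order of $(H/\eta)^d$ vertices.

### 2.3 The LLG Domain

The Local-Local-Global (LLG) domain has two goods and three bidders. Each of two local bidders wants a different good, and their values have a common distribution $F$ on $[0,1]$. The global bidder wants both goods and has an independent value in $[0,2]$. In the model of Ausubel and Baranov (2020), the local values coincide with probability $\gamma$ and are independent otherwise. A local bidder with value $v$ thus assigns the distribution $\gamma\delta_v+(1-\gamma)F$ to the other local value.

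## 3. Selecting the Verification Points

Consider first one dimension. By (1), each bid corresponds to a line, and the gain from deviating to it is the height of that line above the graph of $g$. The payment moves the line up or down but does not change *where* the gain is largest. That location depends only on $g$ and on the slope, which lies in $[0,1]$ for every mechanism. It is therefore enough to keep a nearly worst valuation for each slope.

In general, define the *score* of a point $(w,c)\in\mathbb R^d\times\mathbb R$ at slope $y$ as $\sigma_y(w,c)=\langle y,w\rangle-c$. Let

$$
N_d(\lambda)=\binom{\lfloor d\sqrt\lambda\rfloor+d}{d}\le\big(e(1+\sqrt\lambda)\big)^d .
$$

**Lemma 1.** *Let $T\subseteq[0,H]^d\times\mathbb R$ be nonempty and bounded, let $Y=y^\circ+L\Delta$ with $y^\circ\in\mathbb R^d$ and $L>0$, and let $\eta>0$. There is a set $S\subseteq T$ of at most $N_d(HL/\eta)$ points such that*

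$$
\max_S\sigma_y\ \ge\ \sup_T\sigma_y-\eta\qquad\text{for all }y\in Y. \tag{3}
$$

*Proof.* Suppose first that $T$ is compact. Pick any $y_1\in Y$, and start $S$ with a maximizer $(w_1,c_1)$ of $\sigma_{y_1}$ over $T$. As long as some $y\in Y$ satisfies $\max_T\sigma_y\ge\max_S\sigma_y+\eta$, take it as the next slope $y_k$ and add a maximizer $(w_k,c_k)$ of $\sigma_{y_k}$ over $T$.

For $j<k$ we have

$$
\sigma_{y_k}(w_k,c_k)\ge\sigma_{y_k}(w_j,c_j)+\eta,\qquad \sigma_{y_j}(w_j,c_j)\ge\sigma_{y_j}(w_k,c_k).
$$

Adding these inequalities gives $\langle y_k-y_j,w_k-w_j\rangle\ge\eta$.

Define $z_k=w_k+\frac{dH}{L}(y_k-y^\circ)$. Its coordinates are nonnegative and sum to at most $2dH$. The inequality $|a+a'|^2\ge4\langle a,a'\rangle$ yields

$$
|z_k-z_j|^2\ge 4dH\eta/L .
$$

Hence $z_k$ and $z_j$ differ by at least $\tau=2\sqrt{H\eta/L}$ in some coordinate. The vectors $\lfloor z_k/\tau\rfloor$, rounded coordinatewise, are therefore distinct. They are nonnegative integer vectors with coordinate sum at most $2dH/\tau=d\sqrt{HL/\eta}$, and there are exactly $N_d(HL/\eta)$ such vectors. The process thus stops with at most that many points, and (3) then holds strictly.

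For general $T$, run the process on its closure. At the end, the continuous function $y\mapsto\sup_T\sigma_y-\max_S\sigma_y$ has a maximum below $\eta$ on the compact set $Y$. Replacing each point of $S$ by a sufficiently close point of $T$ preserves (3). ∎

## 4. Verification with Independent Valuations

### 4.1 Deriving the Bound

**Theorem 1.** *Under Assumptions 1–3, for every $\eta>0$ there is an $\eta$-verification set $W$ with*

$$
|W|\le N_d(H/\eta).
$$

*For $\eta\le H$, this is at most $(30H/\eta)^{d/2}$. The strategies need not be piecewise constant, and $W$ depends on the mechanism only through $g$.*

*Proof.* Apply Lemma 1 to $T=\{(v,g(v)):v\in\mathbb V\}$ and $Y=\Delta$, and let $W$ be the set of selected valuations. For every $v$ and every bid $b$ with $\pi(b)<\infty$, equations (1) and (3) give

$$
\begin{aligned}
\bar u(v,b)-g(v)&=\sigma_{x(b)}(v,g(v))-\pi(b)\\
&\le\max_{w\in W}\sigma_{x(b)}(w,g(w))-\pi(b)+\eta\\
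&=\max_{w\in W}\big(\bar u(w,b)-g(w)\big)+\eta\ \le\ \max_{w\in W}\ell(w)+\eta .
\end{aligned}
$$

Take the supremum over $b$ and $v$. For $\eta\le H$, we have $N_d(H/\eta)\le(4e^2H/\eta)^{d/2}$, and $4e^2<30$. ∎

For example, a single-minded bidder with values in $[0,1]$ can be verified to within $10^{-5}$ using at most 317 best responses. All of them can be computed in parallel.

**Remark 1.** Finite verification sets also exist on unbounded value spaces, provided that Assumptions 1 and 3 hold and $g(v)\ge\max_jv_j-P$ for some constant $P$. In that case $g^*(y)=\sup_v(\langle y,v\rangle-g(v))$ is finite and convex on the simplex $\Delta$, and hence upper semicontinuous there (Rockafellar, 1970, Theorem 10.2). The sets $\{y\in\Delta:g^*(y)<\langle y,v\rangle-g(v)+\eta\}$, for $v\in\mathbb V$, form an open cover of $\Delta$. A finite subcover gives (3), and the proof above applies.

### 4.2 Computing the Bound

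For piecewise constant strategies, the selection is a finite computation.

> **Algorithm 1: Selecting verification points**
>
> **Input:** a finite set $T$, a simplex $Y$ of slopes, a tolerance $\eta$.
>
> 1. Pick any $y\in Y$. Let $S$ consist of one maximizer of $\sigma_y$ over $T$.
> 2. For each $z\in T$:
>    - Solve the linear program $\max_{y\in Y}\min_{z'\in S}\big(\sigma_y(z)-\sigma_y(z')\big)$.
>    - If its value is at least $\eta$, take an optimal $y$, add a maximizer of $\sigma_y$ over $T$ to $S$, and repeat with the same $z$.
> 3. Return $S$.

**Corollary 1.** *Let Assumptions 1–3 hold and let $s$ be piecewise constant. On input $(T_s,\Delta,\eta)$, Algorithm 1 solves at most $2|T_s|$ linear programs in $d+1$ variables and returns at most $N_d(H/\eta)$ points. The number $\hat\varepsilon=\max_{(w,c)\in S}(\bar u^{BR}(w)-c)+\eta$ satisfies*

$$
\varepsilon_i\le\varepsilon_i^{\rm vert}\le\hat\varepsilon\le\varepsilon_i^{\rm vert}+\eta .
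$$

*Proof.* Every addition to $S$ is a step of the process in Lemma 1, which bounds $|S|$. Every linear program either adds a new point or finishes with one $z$. The value of the program for $z$ cannot increase as $S$ grows, so (3) holds at the end. The calculation in Theorem 1, applied to the points of $T_s$, gives $\varepsilon_i^{\rm vert}\le\hat\varepsilon$. The other two inequalities follow from (2) and $S\subseteq T_s$. ∎

The algorithm never uses more best responses than the vertex bound. Both methods compute $x(b_C)$ and $\pi(b_C)$ once per cell, but the number of optimizations over bids now stays bounded as the partition is refined.

## 5. Verification with Correlated Valuations and Nonlinear Utilities

Without Assumptions 1 and 3, the expected utility of a bid need not be affine in the valuation. We show that a one-sided bound on its curvature is enough. In Sections 5.1–5.3, values are scaled so that $\mathbb V\subseteq[0,1]^d$.

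### 5.1 A Bound for Regular Bidders

**Definition 2 (Regular Bidder).** Let $0<\alpha\le2$ and $A\ge1$. The bidder is *$(\alpha,A)$-regular* if, for every $v\in\mathbb V$ and every bid $b$ with $\bar u(v,b)\ge g(v)$, there is a $y\in[-A,A]^d$ such that

$$
\bar u(w,b)\ge\bar u(v,b)+\langle y,w-v\rangle-A|w-v|^\alpha\qquad\text{for all }w\in\mathbb V. \tag{4}
$$

No continuity in the bid is required. The next proof uses two standard devices: bounding a Hölder remainder by a quadratic plus a constant (Devolder, Glineur, & Nesterov, 2014), and absorbing a quadratic term as in the theory of semiconvex functions.

**Theorem 2.** *Let $\mathbb V\subseteq[0,1]^d$, let the bidder be $(\alpha,A)$-regular, and let $0<\eta\le1$. There is an $\eta$-verification set $W$, depending only on $g$, $\alpha$, $A$ and $\eta$, with*

$$
|W|\le\Big(e\big(1+2\sqrt d\,(2A/\eta)^{1/\alpha}\big)\Big)^d .
$$

*Proof.* Put $\rho=(\eta/(2A))^{1/\alpha}\le1$ and $M=A\rho^{\alpha-2}\ge A$. Considering $\theta\le\rho$ and $\theta\ge\rho$ separately, we find

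$$
A\theta^\alpha\le\eta/2+M\theta^2\qquad\text{for all }\theta\ge0. \tag{5}
$$

Let $\tilde g(v)=g(v)+M|v|^2$. Apply Lemma 1 to the graph of $\tilde g$, with tolerance $\eta/2$ and

$$
Y=-M\mathbf 1+4dM\Delta\supseteq[-M,3M]^d .
$$

Since $M/\eta=1/(2\rho^2)$, the set $W$ of selected valuations has at most $N_d(4d/\rho^2)$ elements. This gives the stated size.

Now fix $v$ and $b$ with $\bar u(v,b)\ge g(v)$. Take $y$ from (4), and put $y'=y+2Mv\in Y$. Combining (4) with (5) and expanding $|w-v|^2$, we obtain for all $w\in\mathbb V$

$$
\bar u(w,b)-g(w)\ \ge\ \bar u(v,b)-g(v)+\big[\sigma_{y'}(w,\tilde g(w))-\sigma_{y'}(v,\tilde g(v))\big]-\eta/2 .
$$

By (3), the bracket is at least $-\eta/2$ for some $w\in W$. Thus $\bar u(v,b)-g(v)\le\max_W\ell+\eta$. Bids with $\bar u(v,b)<g(v)$ satisfy this inequality as well, because $\ell\ge0$. ∎

**Remark 2.** Numerical errors enter Theorems 1 and 2 additively. Suppose that $W$ is selected using an approximation $\hat g$ with $|\hat g-g|\le\kappa$. The same proofs give $\varepsilon_i\le\max_W(\bar u^{BR}-\hat g)+\eta+\kappa$, and any upper estimate of $\bar u^{BR}$ may be substituted. If $s$ is piecewise constant, (4) also gives a known Hölder bound for $g$ on each cell. Algorithm 1 can then be run on a finite net of the graph of $\tilde g$, with arbitrarily small additional error.

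### 5.2 Sufficient Conditions for Regularity

Our first condition places no restriction on the mechanism. Payments may be discontinuous and unbounded.

**Lemma 2.** *Let Assumption 1 hold, and let $g\ge-G$ with $G\ge0$. Suppose that $\mu_v$ has a density $f(t\mid v)$ with respect to a fixed measure, that $f(t\mid\cdot)$ is $C^2$ on $[0,1]^d$, and that for some $B\ge1$,*

$$
|\nabla_vf|\le Bf,\qquad \|\nabla_v^2f\|_{\rm op}\le Bf .
$$

*Then, for every mechanism, the bidder is $(2,A)$-regular with $A=Be^{B\sqrt d}(G+3)$.*

*Proof.* Write $E=e^{B\sqrt d}$ and $\xi=w-v$. Grönwall's inequality gives $f(t\mid v')\le Ef(t\mid v)$ for all $v,v'$ in the cube. By Taylor's theorem,

$$
\begin{aligned}
|f(t\mid w)-f(t\mid v)|&\le BE|\xi|\,f(t\mid v),\\
|f(t\mid w)-f(t\mid v)-\langle\nabla_vf(t\mid v),\xi\rangle|&\le BE|\xi|^2f(t\mid v).
\end{aligned}
$$

Fix $b$ with $\bar u(v,b)\ge g(v)$. Let $u_v(t)$ be the realized utility of this bid at valuation $v$. Let $a(t)\in\{0,e_1,\dots,e_d\}$ indicate which bundle of interest it wins. The expected payment under $\mu_v$ is at most $G+1$, so $\int|u_v|\,d\mu_v\le G+2$. We have

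$$
\bar u(w,b)=\int u_v\,d\mu_w+\int\langle a,\xi\rangle\,d\mu_w .
$$

Set $y=\int u_v(t)\nabla_vf(t\mid v)\,dt+\int a\,d\mu_v$, where $dt$ denotes the fixed measure. Then $|y|\le B(G+2)+1\le A$. Applying the second Taylor estimate to the first integral, and the first estimate to the second integral, gives

$$
|\bar u(w,b)-\bar u(v,b)-\langle y,\xi\rangle|\le BE(G+2)|\xi|^2+BE|\xi|^2=A|\xi|^2. \qquad∎
$$

Every positive $C^2$ joint density on the product of $[0,1]^d$ and a compact box satisfies the hypothesis for some $B$, by compactness. Such priors can therefore be verified with $O(\eta^{-d/2})$ best responses under any allocation and payment rule.

Our second condition covers nonlinear utilities, interdependent values and rougher beliefs.

**Lemma 3.** *Let $0<\alpha\le2$ and $B\ge1$. Suppose that the following hold for every $v\in\mathbb V$.*

1. *There are signed measures $\mu_v^1,\dots,\mu_v^d$ of norm at most $B$ such that, for all $w\in\mathbb V$,*
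$$\Big\|\mu_w-\mu_v-\sum_j(w_j-v_j)\mu_v^j\Big\|\le B|w-v|^\alpha .$$
2. *For every $t$ and every outcome $o$ that the mechanism can produce, $|u(v,t,o)|\le B$. Moreover, there is a vector $a$ with $|a|\le B$, measurable in $(t,o)$, such that for all $w\in\mathbb V$,*
$$u(w,t,o)\ge u(v,t,o)+\langle a,w-v\rangle-B|w-v|^\alpha .$$

*Then the bidder is $(\alpha,4d^{3/2}B^2)$-regular.*

*Proof.* Fix $v$ and $b$. Let $u_v(t)$ and $a(t)$ be evaluated at the outcome that $b$ produces against $t$, and write $\xi=w-v$. Integrating condition 2 against $\mu_w$ gives

$$
\bar u(w,b)\ge\int u_v\,d\mu_w+\int\langle a,\xi\rangle\,d\mu_w-B|\xi|^\alpha .
$$

Condition 1 gives

$$
\begin{aligned}
\int u_v\,d\mu_w&\ge\bar u(v,b)+\sum_j\xi_j\int u_v\,d\mu_v^j-B^2|\xi|^\alpha,\\
\int\langle a,\xi\rangle\,d\mu_w&\ge\int\langle a,\xi\rangle\,d\mu_v-B^2\big(\sqrt d\,|\xi|^2+|\xi|^{1+\alpha}\big).
\end{aligned}
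$$

Take $y_j=\int u_v\,d\mu_v^j+\int a_j\,d\mu_v$, so that $|y_j|\le2B^2$. Since $|\xi|\le\sqrt d$, each of the four error terms is at most $d^{3/2}B^2|\xi|^\alpha$. ∎

For instance, let $u=U(v(K)-p)$ and let payments be bounded. Condition 2 holds with $\alpha=2$ if $U$ is $C^2$ on $\mathbb R$, as under constant absolute risk aversion. It holds with $\alpha=1$ if $U$ is only Lipschitz.

### 5.3 Arbitrary Priors

We now drop all smoothness of the prior. With linear utilities, a bidder's beliefs matter only through the distribution $\nu_v$ of the other bids. Recall that a family of measures is *totally bounded* if, for every positive radius, finitely many balls of that radius cover it.

**Theorem 3.** *Let Assumption 1 hold, let $\mathbb V\subseteq[0,1]^d$, let the bidder's payments lie in $[0,P]$, and let $0<\eta\le1$.*

*(a) Suppose that $\nu_v=\sum_{l=1}^kq_l(v)\nu^l$ for fixed distributions $\nu^l$ and arbitrary probability vectors $q(v)$. Then there is an $\eta$-verification set of size at most $C\eta^{-(d+k-1)/2}$, where $C$ depends only on $d$, $k$ and $P$.*

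*(b) If $\{\nu_v:v\in\mathbb V\}$ is totally bounded in total variation, then there is a finite $\eta$-verification set.*

*Proof.* (a) We have

$$
\bar u(v,b)=\sum_lq_l(v)\big(\langle x^l(b),v\rangle-\pi^l(b)\big)
$$

with $x^l(b)\in\Delta$ and $\pi^l(b)\in[0,P]$. After substituting $q_k=1-\sum_{l<k}q_l$, this is a polynomial of degree at most two in

$$
\zeta(v)=(v,q_1(v),\dots,q_{k-1}(v))\in[0,1]^{d+k-1},
$$

with coefficients of absolute value at most $\max(1,P)$. It therefore satisfies (4) in the variable $\zeta$, with $\alpha=2$ and a constant depending only on $d$, $k$ and $P$. The proof of Theorem 2 uses only (4) and the boundedness of $g$. Since $\zeta$ is injective, we can apply it to the set $\zeta(\mathbb V)$.

(b) For every bid $b$,

$$
|\bar u(v,b)-\bar u(w,b)|\le|v-w|+(1+P)\|\nu_v-\nu_w\| .
$$

Partition $\mathbb V$ into finitely many nonempty sets, within each of which the right side is at most $\eta/2$. From each set, choose a $w$ at which $g$ is within $\eta/2$ of its infimum on that set. Every $v$ in the same set satisfies $\bar u^{BR}(v)\le\bar u^{BR}(w)+\eta/2$ and $g(v)\ge g(w)-\eta/2$. Hence $\ell(v)\le\ell(w)+\eta$. ∎

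Grouping valuations by total variation, as in (b), follows Pieroth and Sandholm (2024).

If the other bidders use piecewise constant strategies, they submit only finitely many bid profiles. Part (a) then applies to *every* prior, with point masses as the $\nu^l$, although $k$ may be large. It also applies to arbitrary strategies when valuations are independent conditional on a hidden state with $k$ values.

### 5.4 The Correlated LLG Domain

In LLG we get a much smaller set, and we need no bound on payments.

**Proposition 1.** *Consider LLG with linear utilities, any $\gamma\in[0,1]$ and any mechanism. Let the local strategies be constant on each of $J$ intervals that partition $[0,1]$. For every $\eta>0$, each local bidder has an $\eta$-verification set of size at most $2J$, and the global bidder has one of size at most $1+\sqrt{2/\eta}$.*

*Proof.* The global bidder satisfies Assumption 3, so Theorem 1 applies to him. Now consider a local bidder and one interval $I$. The other local bidder makes the same bid throughout $I$, so $\nu_v$ is constant on $I$, and (1) holds there. The bidder's own bid is also constant on $I$. Thus $\ell$ is, on $I$, a supremum of affine functions with slopes in $[-1,1]$, which makes it convex and 1-Lipschitz.

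Choose $w\le w'$ in $I$ within $\eta$ of the left and right endpoints, respectively. By convexity, $\ell\le\max\{\ell(w),\ell(w')\}$ on $[w,w']$. On the rest of $I$, the Lipschitz bound adds at most $\eta$. ∎

This covers the eight correlated LLG settings for which Bosshard et al. (2020) had only a heuristic estimate.

## 6. Lower Bounds

A *verifier* knows the prior, the utility functions, the candidate profile and $g$. It has two kinds of access to the mechanism.

- An *evaluation* returns the outcome at a chosen bid profile, or the function $\bar u(\cdot,b)$ for a chosen bid $b$. Any finite number of evaluations is free.
- A *best response call* at $w\in\mathbb V$ returns $\bar u^{BR}(w)$, together with an optimal bid if one exists. That bid is $s(w)$ whenever $s(w)$ is optimal.

The verifier may be adaptive and randomized. It is an *$\eta$-verifier* for a class of instances if, on each of them, it outputs a number in $[\varepsilon_i,\varepsilon_i+\eta]$ with probability at least $2/3$. We count its best response calls in the worst case. The verification sets constructed above give deterministic, nonadaptive $\eta$-verifiers.

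In the instances below, the other bidders never win or pay. The lower bounds therefore also apply to determining $\max_i\varepsilon_i$.

**Lemma 4.** *Take an instance with $\varepsilon_i=0$. Form a random alternative by changing the mechanism only where bidder $i$ submits one random bid $a$. Suppose that*

1. *almost surely, $s$ never bids $a$ and the alternative has $\varepsilon_i\ge2\eta$;*
2. *each fixed bid equals $a$ with probability zero;*
3. *each fixed valuation has positive loss with probability at most $\beta$.*

*Then an $\eta$-verifier for these instances needs at least $1/(3\beta)$ calls.*

*Proof.* Suppose that the verifier makes at most $Q$ calls. Fix its random seed and run it on the original instance. The alternative has the same $g$, and almost surely gives the same answers to the evaluations in this run. It also gives the same answer to every call at a valuation with zero loss. The two runs thus differ with probability at most $Q\beta$.

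Averaging over seeds, the output on the alternative is at most $\eta$ with probability at least $2/3-Q\beta$. Such an output is wrong, so $2/3-Q\beta\le1/3$. ∎

### 6.1 Independent Valuations

**Theorem 4.** *For all $d\ge1$ and $0<\eta\le H/16$, an $\eta$-verifier for instances satisfying Assumptions 1–3 needs at least*

$$
\frac13\left(\frac{H}{342\,\eta}\right)^{d/2}
$$

*calls. This holds even with two bidders, uniform priors and piecewise constant strategies.*

*Proof.* There are $d$ goods. Bidder 1 is interested in the $d$ singletons, and his valuation is uniform on $[0,H]^d$. Choose an even $k$ with $h:=H/k\le\sqrt{H\eta}/5$. Bidder 2 has an independent uniform value and a piecewise constant strategy with $dk$ equally likely bids. We label them $(j,l)\in\{1,\dots,d\}\times\{1,\dots,k\}$.

When bidder 2 bids $(j,l)$, bidder 1 receives good $j$ at price $(l-\frac12)h$ if $b_j$ is at least that price. In all other cases nothing is sold. Let $[b]$ be the point of $\{0,h,\dots,H\}^d$ nearest to $b$, with ties rounded up. Summing over the labels gives $x(b)=[b]/(dH)$ and $\pi(b)=|[b]|^2/(2dH)$, so

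$$
\bar u(v,b)=\frac{|v|^2-|v-[b]|^2}{2dH}.
$$

The piecewise constant strategy $s(v)=[v]$ therefore has zero loss.

Draw $a$ uniformly from $[H/2,H]^d$. Almost surely it is not a grid point. We have $\pi(a)\ge H/8\ge2\eta$, so we can scale down the payments at the bid $a$ to lower their expectation by $2\eta$. In this alternative, the valuation $[a]$ has loss $2\eta$.

A valuation $w$ has positive loss only if $|w-[a]|^2<|w-[w]|^2+4dH\eta$. Rounding moves a point of the cube by at most $h\sqrt d/2$, so this requires

$$
|w-a|\le\sqrt d\,\big(2\sqrt{H\eta}+h\big)\le\sqrt{5dH\eta}.
$$

A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. For fixed $w$, the probability of positive loss is thus at most

$$
\frac{(10\pi eH\eta)^{d/2}}{(H/2)^d}\le\left(\frac{342\,\eta}{H}\right)^{d/2}.
$$

Lemma 4 completes the proof. ∎

Uniform independent priors satisfy the hypotheses of Lemma 2. The exponent $d/2$ is therefore also optimal for smooth priors, and additional smoothness cannot lower it.

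### 6.2 Rough Beliefs

**Theorem 5.** *For every $d$ there is a $B$ with the following property. Let $0<\alpha\le2$ and $0<\eta\le1/16$. An $\eta$-verifier for instances satisfying the hypotheses of Lemma 3 with parameters $\alpha$ and $B$ needs at least $\frac16\,2^{-d}(4\eta)^{-d/\alpha}$ calls. This holds even with linear utilities and zero payments.*

*Proof.* Let $k$ be the largest even integer not exceeding $(4\eta)^{-1/\alpha}$. Then $k\ge\frac12(4\eta)^{-1/\alpha}$. Put $h=1/k$, and divide $[\frac12,1]\times[0,1]^{d-1}$ into $n=k^d/2$ cubes of side $h$, with centers $c_1,\dots,c_n$. Fix a $C^2$ function $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support inside $(-\frac12,\frac12)^d$.

Bidder 1 is interested in $d$ single goods, and his valuation $v$ is uniform on $[0,1]^d$. Given $v$, bidder 2 has value $l/n$ with probability $h^\alpha\psi((v-c_l)/h)$ for $l=1,\dots,n$, and value 0 otherwise. Bidder 2 is truthful, and bidder 1 always bids zero.

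We check the hypotheses of Lemma 3. Condition 2 holds because utilities are linear and payments are zero. For condition 1, note that the $n$ bumps have disjoint supports. In total variation, the map $v\mapsto\mu_v$ therefore varies by at most $Ch^\alpha$, and its first and second derivatives are bounded by $Ch^{\alpha-1}$ and $Ch^{\alpha-2}$. Here $C\ge1$ depends only on $d$. Write $\theta=|w-v|$.

- If $\alpha\le1$, take $\mu_v^j=0$. The remainder is at most $C\min\{h^\alpha,h^{\alpha-1}\theta\}\le C\theta^\alpha$.
- If $\alpha>1$, take the partial derivatives, which have norm at most $C$. The remainder is at most $2C\min\{h^{\alpha-1}\theta,h^{\alpha-2}\theta^2\}\le2C\theta^\alpha$.

Thus $B=2C$ suffices.

The original mechanism allocates nothing. For the alternative, draw $l$ uniformly from $\{1,\dots,n\}$ and $a$ uniformly from $[1,2]^d$. The bid $a$ wins the first good for free when bidder 2 bids $l/n$. The loss at $c_l$ is at least $h^\alpha/2\ge2\eta$, and the loss vanishes outside the interior of the $l$-th cube. Lemma 4 applies with $\beta=1/n$. ∎

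### 6.3 When Finite Verification Is Impossible

Finally, we prove a converse to Theorem 3(b). It uses a side bet on the other bids, in the spirit of Crémer and McLean (1988).

**Theorem 6.** *Let Assumption 1 hold. Fix a prior and a candidate profile such that $\{\nu_v:v\in\mathbb V\}$ is not totally bounded in total variation and $s$ leaves infinitely many bids unused. Then, for all sufficiently small $\eta$, there is no deterministic $\eta$-verifier for the class of mechanisms with payments in $[0,1]$.*

*Proof.* There is a $\delta>0$ such that, for every finite nonempty $W\subseteq\mathbb V$, some $\nu_v$ is at distance at least $\delta$ from $\operatorname{conv}\{\nu_w:w\in W\}$. Otherwise the family would lie arbitrarily close to compact sets and would be totally bounded.

Run the verifier on the mechanism that allocates nothing and always charges bidder $i$ the amount $1/2$. Here $\varepsilon_i=0$. Let $W$ be a finite nonempty set containing all valuations at which it makes a call, and choose $v$ as above. Apply Hahn-Banach separation in $L^1(\nu_v+\sum_{w\in W}\nu_w)$. This gives a measurable function $\varphi$ of the other bids with $|\varphi|\le1$ and

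$$
\int\varphi\,d\nu_v\ge c+\delta,\qquad\text{where } c=\max_{w\in W}\int\varphi\,d\nu_w .
$$

Pick a bid $a$ that $s$ does not use and that occurred in no evaluation. Change its payment to $\frac12-\frac14(\varphi-c)\in[0,1]$. No valuation in $W$ gains from bidding $a$, so the run is unchanged and its output is at most $\eta$. But the loss at $v$ is now at least $\delta/4$, and the output is wrong if $\eta<\delta/4$. ∎

In LLG with $\gamma>0$ and bounded, strictly increasing local strategies, a local bidder has $\|\nu_v-\nu_w\|=2\gamma$ for all $v\ne w$. Theorem 6 thus confirms, for these strategies, the concern of Bosshard et al. about correlation. Proposition 1 shows that the obstacle disappears for piecewise constant strategies.

## 7. Conclusion

We have shown that a candidate equilibrium's own utility function determines where it needs to be checked. With linear utilities and independent valuations in $[0,H]^d$, the worst-case number of best responses for small $\eta$ is $(\Theta(H/\eta))^{d/2}$, with absolute constants in the base. For regular bidders of order $\alpha\le2$, who may have correlated valuations and nonlinear utilities, the optimal exponent is $d/\alpha$. With linear utilities and bounded valuations, strategies and payments, deterministic verification to every tolerance is possible for all mechanisms exactly when the bidder's beliefs about the other bids are totally bounded in total variation.

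Our bounds count best responses and do not address the cost of computing each one. The lower bounds use specially constructed mechanisms, so fewer calls may suffice for a particular known payment rule. We also do not know whether the exponent in Theorem 3(a) is optimal for priors with a finite hidden state.
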